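# Weak Regret in Dueling Bandits and Fractional Covers of the Gap Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weak regret in stochastic $K$-armed dueling bandits, assuming only that a Condorcet winner exists. Saad, Carpentier, Kocák and Verzelen gave two horizon-free bounds for this problem, achieved by two different algorithms. One depends on the gaps to the winner. The other charges each sub-optimal arm for a separate search for its strongest opponent. We show that this search can be shared between arms. We give one parameter-free algorithm whose weak regret is $O(K\log(K/\Delta_*)\,H)$, where $\Delta_*$ is the smallest gap to the winner and $H$ is the cheapest fractional cover of the sub-optimal arms by opponents that beat them. The algorithm also meets both earlier bounds on every instance, up to a numerical constant, and it can improve on the better of them by a factor of order $K/\log K$. No guarantee that records only the gaps by which each arm loses, and not to whom, can give this improvement. We prove lower bounds that match up to logarithmic factors for arbitrary families of defeat patterns with equal gaps to the winner. We also show that the factor $\log K$ in the upper bound is necessary.

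## 1 Introduction

In a dueling bandit problem [18], a learner repeatedly shows two of $K$ items, called arms, to a user and observes a noisy preference between them. Preferences need not be transitive. We assume only that one arm, the Condorcet winner, beats every other arm with probability larger than $1/2$.

Under weak regret, a round is free whenever one of the two arms shown is the winner. This suits recommendation problems in which one good suggestion is enough. A learner that holds the winner can use its second arm to verify its choice at no cost, so weak regret can remain bounded as the horizon grows [3, 13, 15].

The size of this bound depends on how quickly wrong candidates can be refuted. A candidate that is nearly tied with the winner may lose heavily to some other arm, but the learner must first find that arm among $K$ possibilities. Existing analyses pay for this search once per candidate. However, an opponent that refutes one candidate may refute many. This paper measures that effect by a linear program on the gap matrix and gives an algorithm that exploits it without knowing the matrix.

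## 2 Problem setting

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $1/2+\Delta_{i,j}$, where the gap matrix $\boldsymbol\Delta\in[-1/2,1/2]^{K\times K}$ is skew-symmetric and unknown.

**Assumption 2.1 (Condorcet winner).** *Some arm $k^*$ satisfies $\Delta_{k^*,i}>0$ for all $i\ne k^*$.*

In round $t$ the learner chooses a left arm $I_t$ and a right arm $J_t$, possibly equal. It observes a fresh Bernoulli variable with mean $1/2+\Delta_{I_t,J_t}$. The value $1$ is a win for the left arm and $0$ is a win for the right arm. With $\Delta_i:=\Delta_{k^*,i}$, the weak regret is
$$R_T^{(w)}:=\mathbb E\sum_{t=1}^T\min\{\Delta_{I_t},\Delta_{J_t}\}.$$

We write $\Delta_*:=\min_{i\ne k^*}\Delta_i$ and $L:=\log(K/\Delta_*)\ge1$. For $\gamma\in(0,1/2]$, let
$$D(j,\gamma):=\{i:\Delta_{j,i}\ge\gamma\},\qquad V_i:=\sum_{j=1}^K(\Delta_{j,i})_+^2 .$$
Thus $D(j,\gamma)$ is the set of arms that $j$ beats by at least $\gamma$, and $V_i$ is the sum of the squared gaps by which $i$ loses. The letter $c$ denotes a positive numerical constant that may change from line to line.

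## 3 Literature review and our contributions

### 3.1 Related work

Weak regret was introduced in [18], and horizon-free bounds were obtained in [3, 13]. The closest work to ours is that of Saad, Carpentier, Kocák and Verzelen [15]. Their Theorems 4.2 and 4.3 bound the weak regret of the algorithms WR-TINF and WR-EXP3-IX by quantities of respective order
$$\sqrt{\frac K{\Delta_*}}\sqrt{\sum_{i\ne k^*}\frac1{\Delta_i}}\qquad\text{and}\qquad KL\sum_{i\ne k^*}\frac{\Delta_i}{(\max_j\Delta_{j,i})^2},\tag{1}$$
the second with a further triple logarithm of $K$. Their Theorem 5.1 is a worst-case lower bound of order $K/\Delta_*$ when all gaps to the winner are equal. They leave adaptation to the full matrix open.

Wang and Ding [17] bound the expected number of rounds without the winner by $O(K\delta^{-2}\log(1/\delta))$, where $\delta=\min_{i\ne j}|\Delta_{i,j}|$. For decoupled bandits [14], on which WR-TINF is based, Jin, Liu and Luo [10] sharpen the first expression in (1) to $(K\sum_{i\ne k^*}\Delta_i^{-2})^{1/2}$.

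For the different problem of identifying the winner, Saad, Thuot and Verzelen [16] improve on [11, 12]. At constant confidence, they need $\min\{\sum_{i\neq k^*}\Delta_i^{-2},\sum_{i\neq k^*}K/V_i\}$ duels up to logarithmic factors. None of the bounds above reflects whether different arms lose to the same opponents.

Fractional domination numbers also arise in bandits with feedback graphs [4]. There the graph is given to the learner. Here it has to be discovered from noisy duels.

### 3.2 Main contributions

We address two questions.

(i) Can one algorithm achieve both bounds in (1) and also benefit from opponents that beat many arms?

(ii) How much can be gained from such opponents?

Let $\mathcal P(\boldsymbol\Delta)$ be the set of nonnegative vectors $(u_i)_{i\ne k^*}$ such that
$$\gamma^2\sum_{i\in D(j,\gamma)}u_i\le1\quad\text{for all }j,\gamma,\qquad\qquad V_iu_i\le1\quad\text{for all }i\ne k^*.$$
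Our complexity measure is
$$H(\boldsymbol\Delta):=\max_{u\in\mathcal P(\boldsymbol\Delta)}\sum_{i\ne k^*}\Delta_iu_i .$$
Only values of $\gamma$ that are positive entries of $\boldsymbol\Delta$ matter, so this is a finite linear program. Its dual is
$$H(\boldsymbol\Delta)=\min_{y,z\ge0}\Big\{\sum_{j,\gamma}\frac{y_{j,\gamma}}{\gamma^2}+\sum_{i\neq k^*}\frac{z_i}{V_i}\ :\ z_i+\sum_{(j,\gamma):\,i\in D(j,\gamma)}y_{j,\gamma}\ge\Delta_i\ \text{ for all }i\ne k^*\Big\}.\tag{2}$$
This is a fractional set cover problem in which arm $i$ has demand $\Delta_i$. The set $D(j,\gamma)$ has price $1/\gamma^2$, however many arms it contains.

For question (i), we introduce the algorithm WR-COVER and prove (Theorem 4.1) that for every $T$,
$$R_T^{(w)}\le c\min\Big\{KL\,H(\boldsymbol\Delta),\ \sum_{i\ne k^*}\frac1{\Delta_i}\Big\}.\tag{3}$$
The first term is the main contribution. Taking $y=0$ and $z_i=\Delta_i$ in (2) shows that it is at most the second bound in (1). The second term of (3) is at most the first bound in (1), and it ensures that no logarithm is lost when the winner is the only useful opponent.

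As an example, let every gap to the winner be $K^{-1/2}$. Let three sub-optimal arms beat one another in a cycle with gap $1/4$, and let one of them beat all the remaining sub-optimal arms by $1/4$. Set all other gaps to zero. Then $H\le48K^{-1/2}$, and the guarantees compare as follows.

| Guarantee | Order on this example |
|---|---|
| WR-TINF | $K^{3/2}$ |
| WR-EXP3-IX | at least $K^{3/2}\log K$ |
| WR-COVER | at most $K^{1/2}\log K$ |

For question (ii), Theorem 5.1 considers an arbitrary finite family of defeat patterns, with equal gaps to the winner. It shows that a fractional covering number determines the minimax weak regret up to logarithmic factors, and that WR-COVER attains this rate without knowing the family. Theorem 5.2 shows that no algorithm satisfies (3) with $L$ replaced by $o(\log K)$, even when $\Delta_*=1/K$.

## 4 Upper Bounds

WR-COVER has two components. An *audit* tries to refute a given left arm and records which opponent did so. A follow-the-regularized-leader (FTRL) rule chooses the left arm among those not yet refuted. The guarantee for audits holds whatever the order in which left arms are chosen, which allows the two analyses to be combined.

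### 4.1 Algorithm 1: Audits with reinforced opponents

Fix an integer level $h\ge1$, and let $\kappa$ be the least nonnegative integer with $8^\kappa\ge h$. A *test of type $(j,v)$ on arm $i$* checks whether $j$ beats $i$ at scale $2^{-v}$. It runs in blocks $k=0,\dots,\kappa$. Block $k$ plays $(i,j)$ exactly $n_k:=64\cdot8^k4^v$ times. The test stops and *fails* if the winning frequency of $j$ in this block is less than
$$1/2+\theta_k,\qquad\text{where }\ \theta_k:=2^{-v}(1+2^{-k})/4 .$$
It *succeeds* if it passes every block.

Abandoning unpromising tests early is standard in the search for a biased coin [2, 9]. The use of growing blocks with decreasing thresholds follows Grossman and Moshkovitz [6].

Each type $(j,v)\in[K]\times[h]$ has a weight $w_{j,v}$, which is shared by the audits of all arms.

**Algorithm 1: AUDIT$(i,B)$**, for an arm $i$ and a budget $B\le2^h$.

1. Call a scale $v\in[h]$ *admissible* if $h4^v\le B$.
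2. For each $j\in[K]$ and each admissible $v$, independently draw a Poisson number of tests of type $(j,v)$, with mean $\lambda_{j,v}:=Bw_{j,v}/(K4^v)$.
3. Run these tests on $i$ one after another, in a fixed order of types.
4. At the first success, *credit* its type by setting $w_{j,v}\leftarrow w_{j,v}+1$, declare $i$ *refuted*, and stop. If there is no success, $i$ *survives*.

The weights evolve as in a Pólya urn. Suppose that $j$ beats a group of arms by at least $2^{-v}$. Time spent on this group then earns credits for $(j,v)$ at a rate proportional to $w_{j,v}$. There are fewer than $K$ credits in total, so the time spent on the whole group is bounded by a harmonic sum. Lemma A.3 makes this precise.

### 4.2 Algorithm 2: WR-COVER

The algorithm runs in stages $e=0,1,\dots$. Stage $e$ has level $h_e:=2^e\lceil\log_2K\rceil$ and consists of $T_e:=2^{h_e}$ *steps*. Thus $T_e\ge K$ and $T_{e+1}=T_e^2$, as in the exponential doubling trick [1]. A step is a group of consecutive rounds with the same left arm, called its *leader*. Steps are numbered $n=1,2,\dots$ across all stages.

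**Algorithm 2: WR-COVER.** Initialize $\hat L=0\in\mathbb R^K$, $\beta_1=4K^{1/3}$, and the active set $A=[K]$.

At the start of stage $e$, set $h=h_e$, all weights $w_{j,v}=1/h$, all counters $C_i=0$ and all scores $S_{i,j}=0$. In each step $n$ of the stage:

1. Compute, over the probability simplex,
$$p_n=\arg\min_p\Big\{\langle p,\hat L\rangle-\tfrac32\beta_n\sum_ip_i^{2/3}\Big\}.$$
Set $Z_n=\sum_ip_{n,i}^{2/3}$, $r_{n,i}=p_{n,i}^{2/3}/Z_n$ and $\beta_{n+1}=(\beta_n^2+Z_n)^{1/2}$.
2. Draw the leader $a$ from $p_n$ conditioned on $A$. Independently draw $j\sim r_n$, and play $(a,j)$. If $j\notin A$ or the left arm wins, add $1/r_{n,j}$ to $\hat L_j$.
3. Draw $j'$ uniformly from $[K]$ and play $(a,j')$. Add $+1$ to $S_{a,j'}$ if the left arm wins, and $-1$ otherwise.
4. Increase $C_a$ by one. If $|A|\ge2$ and $C_a\in\{1,2,4,\dots\}$, run AUDIT$(a,C_a)$, and remove $a$ from $A$ if it is refuted.

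At the end of the stage, call $i$ *certified* if $S_{i,j}\ge T_e^{3/4}$ for all $j\ne i$. Replace $A$ by the set of certified arms, or by $[K]$ if there are none. The variables $\hat L$ and $\beta_n$ are never reset.

The regularizer and the exploration distribution $r_n$ come from Rouyer and Seldin [14], and were first used for weak regret in [15]. The data-dependent choice of $\beta_n$ is in the spirit of stability–penalty matching [8]. The analysis uses the self-bounding method of [19].

Let $N_i:=\mathbb E\sum_{t\ge1}\mathbb 1\{I_t=i\}$ be the expected number of rounds, over an infinite horizon, in which $i$ is the left arm.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 2 satisfies, for every $T\ge1$,*
$$R_T^{(w)}\le\sum_{i\ne k^*}\Delta_iN_i\le c\min\Big\{KL\,H(\boldsymbol\Delta),\ \sum_{i\ne k^*}\frac1{\Delta_i}\Big\}.$$
*More precisely,*
$$\gamma^2\sum_{i\in D(j,\gamma)}N_i\le cKL\qquad\text{for all }j\in[K],\ \gamma\in(0,1/2],\tag{4}$$
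$$V_iN_i\le cKL\qquad\text{for all }i\ne k^*,\tag{5}$$
$$\sum_{i\ne k^*}\Delta_iN_i\le c\sum_{i\ne k^*}\big(1+\sqrt{N_i}\big).\tag{6}$$

The proof is in Appendix C. Combining (4) and (6) also handles instances in which some arms have no strong opponent.

**Corollary 4.2.** *Fix a set of $s\ge1$ arms and $\gamma\in(0,1/2]$. Let $U$ be the set of sub-optimal arms that none of these $s$ arms beats by at least $\gamma$. Then*
$$R_T^{(w)}\le c\Big(\sum_{i\in U}\frac1{\Delta_i}+\frac{K\sqrt{sL}}\gamma\Big).$$
*If $U$ is empty, then also $R_T^{(w)}\le c\,sKL\max_i\Delta_i/\gamma^2$.*

**Comparison with WR-EXP3-IX.** The second bound in (1) allows $KL/\gamma^2$ rounds for *each* arm whose largest defeat is $\gamma$. Inequality (4) allows this number of rounds for *all* the arms of $D(j,\gamma)$ together, and it holds for every $j$ and $\gamma$ at once.

## 5 Lower Bounds

A *profile* is a vector $b\in[0,1/4]^s$, which lists the gaps by which an arm loses to $s$ given opponents. Let $\mathcal B$ be any nonempty finite set of nonzero profiles. Its fractional covering number is
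$$\tau(\mathcal B):=\min\Big\{\sum_{l=1}^sx_l\ :\ x\ge0,\ \ \sum_{l=1}^sx_lb_l^2\ge1\ \text{ for all }b\in\mathcal B\Big\}\ \ge16 .$$

For $\Delta_{\rm cw}\in(0,1/4]$, let $\mathbb D(\Delta_{\rm cw},\mathcal B)$ be the class of matrices with the following properties. There is a Condorcet winner, and it beats every other arm by exactly $\Delta_{\rm cw}$. Moreover, there are three arms, called *anchors*, and arms $j_1,\dots,j_s$ such that each sub-optimal arm $i$ satisfies at least one of these conditions:

- some anchor beats $i$ by at least $1/4$;
- for some $b\in\mathcal B$, we have $(\Delta_{j_l,i})_+\ge b_l$ for all $l$.

The anchors allow the opponents $j_l$ to be refuted in turn.

**Theorem 5.1.** *Let $K\ge32$, $1\le s\le K/2-3$, $\tau=\tau(\mathcal B)$ and $T\ge K\min\{\tau,\Delta_{\rm cw}^{-2}\}$. Every algorithm, even one that knows $\Delta_{\rm cw}$ and $\mathcal B$, satisfies*
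$$\sup_{\mathbb D(\Delta_{\rm cw},\mathcal B)}R_T^{(w)}\ge cK\min\Big\{\Delta_{\rm cw}\tau,\ \frac1{\Delta_{\rm cw}}\Big\}.$$
*On this class, WR-COVER satisfies $R_T^{(w)}\le cK\min\{L^2\Delta_{\rm cw}\tau,\,1/\Delta_{\rm cw}\}$. If all nonzero entries of the profiles in $\mathcal B$ are equal, $L^2$ can be replaced by $L$.*

For example, let $\mathcal B$ consist of the $s$ coordinate vectors multiplied by $\gamma$. Then $\tau=s/\gamma^2$, and up to one logarithm the minimax weak regret is
$$\min\{sK\Delta_{\rm cw}/\gamma^2,\ K/\Delta_{\rm cw}\}.$$

Now take $\gamma=1/4$, $s=\lfloor K/2\rfloor-3$ and $\Delta_{\rm cw}=K^{-1/2}$. The lower bound has order $K^{3/2}$. In the matrices built in its proof, each sub-optimal arm loses to exactly two arms: to the winner by $K^{-1/2}$ and to one other arm by $1/4$. The same is true in the example of Section 3.2. Hence a horizon-free guarantee that depends only on $K$, the gaps to the winner and the sizes of each arm's defeats is at least $cK^{3/2}$ on that example, whatever the algorithm.

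The next result concerns the logarithm in Theorem 4.1.

**Theorem 5.2.** *Let $K\ge2^{20}$ and $T\ge K^2$. For every algorithm, there is a matrix whose Condorcet winner beats every other arm by $1/K$ and for which*
$$R_T^{(w)}\ge c\,KL\,H(\boldsymbol\Delta).$$

Both theorems are proved in Appendix D.

## 6 Conclusion and limitations

We showed that one algorithm can meet both guarantees of [15] while sharing the search for strong opponents between arms. Its weak regret is bounded by a fractional cover of the gap matrix, and the factor $K\log K$ in front of this cover cannot be reduced in general.

Our optimality statements are minimax. We do not claim that (3) is optimal for each individual matrix, and Corollary 4.2 can indeed be smaller. The lower bounds use equal gaps to the winner, and Theorem 5.1 leaves a logarithmic gap. We do not know whether the term $\log(1/\Delta_*)$ in $L$ is necessary. The constants are large and have not been optimized, and we report no experiments.

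# Appendix

The proofs use only standard tools: the Hoeffding and Azuma–Hoeffding inequalities [7], Doob's $L^2$ inequality, Pinsker's inequality and the chain rule for relative entropy [5], and linear programming duality.

## A Preliminary results for Algorithm 1

### A.1 One test and one audit

**Lemma A.1.** *A test of type $(j,v)$ on arm $i$, at level $h$, has the following properties.*

1. *If $\Delta_{j,i}\le0$, it succeeds with probability at most $\exp(-8h)$.*
2. *If $\Delta_{j,i}\ge2^{-v}$, it succeeds with probability at least $1/2$.*
3. *For any value of $\Delta_{j,i}$, its length is at most $1024h4^v$, and $\mathbb E[\text{length}\cdot\mathbb 1\{\text{failure}\}]\le c4^v$.*

*Proof.* Put $\gamma=2^{-v}$ and $\mu=\Delta_{j,i}$. All thresholds $\theta_k$ lie in $[\gamma/4,\gamma/2]$. We apply Hoeffding's inequality to the blocks.

If $\mu\le0$, the last block is passed with probability at most $\exp(-2n_\kappa\gamma^2/16)=\exp(-8\cdot8^\kappa)\le \exp(-8h)$.

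If $\mu\ge\gamma$, the failure probability is at most $\sum_k\exp(-2n_k\gamma^2/4)=\sum_k\exp(-32\cdot8^k)<1/2$.

Blocks $0,\dots,k$ have total length at most $2n_k$, and $8^\kappa\le8h$. This gives the deterministic bound on the length.

To fail at block $k\ge1$, the test must pass block $k-1$ and fail block $k$. Since $\theta_{k-1}-\theta_k=\gamma2^{-k-2}$, at least one of $\theta_{k-1}-\mu$ and $\mu-\theta_k$ is at least $\gamma2^{-k-3}$. Failure at block $k$ therefore has probability at most
$$\exp(-2n_{k-1}\gamma^24^{-k-3})=\exp(-2^k/4).$$
Hence $\mathbb E[\text{length}\cdot\mathbb 1\{\text{failure}\}]\le128\cdot4^v\big(1+\sum_{k\ge1}8^k\exp(-2^k/4)\big)\le c4^v$. ∎

Each credit removes an arm from $A$, so a stage has at most $K-1$ credits. At all times,
$$w_{j,v}\ge1/h,\qquad\sum_{j,v}w_{j,v}\le2K.\tag{7}$$

To analyze an audit, we generate independent outcomes for all its drawn tests, including those that are never run. By Poisson thinning, given the past, the numbers of successful tests of the different types are independent Poisson variables. The arm survives exactly when all of them are zero.

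**Lemma A.2.** *Given the past, an audit with budget $B$ has expected length at most $cB$. If the audited arm is $k^*$, it is refuted with probability at most $(B/2)\exp(-8h)$.*

*Proof.* By Lemma A.1 and (7), the failing tests have expected total length at most $c\sum_{j,v}\lambda_{j,v}4^v\le2cB$. At most one successful test is run, and its length is at most $1024B$ because its scale is admissible.

Since $v\ge1$, the expected number of drawn tests is at most $B/2$. The second claim follows from Lemma A.1(1). ∎

### A.2 Sharing the search within a stage

**Lemma A.3.** *Condition on the history at the start of a stage of level $h$. Let $m_i$ be the expected number of steps of this stage that are led by $i$ and begin with $|A|\ge2$. Then, for all $j$, all $\gamma\in(0,1/2]$ and all $i\ne k^*$,*
$$\gamma^2\sum_{i'\in D(j,\gamma)}m_{i'}\le32Kh,\qquad\qquad V_im_i\le48Kh.$$

*Proof.* Throughout, $B$ ranges over powers of two. Let $E_{i,B}$ be the event that $i$ undergoes and survives an audit with budget $B$ in this stage. We first claim that, for every real $x\ge1$,
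$$m_i\le2x+\sum_{B\ge x}B\,\mathbb P(E_{i,B}).\tag{8}$$
Let $Q$ be the count whose mean is $m_i$. Since $A$ only shrinks within a stage, $E_{i,B}$ occurs for every $B<Q$. Let $B_0<2x$ be the least power of two that is at least $x$. If $Q>B_0$, let $B_1$ be the largest power of two below $Q$. Then $Q\le2B_1=B_0+\sum_{B_0\le B\le B_1}B$. In all cases $Q\le2x+\sum_{B\ge x}B\mathbb 1_{E_{i,B}}$, which proves (8).

For $\gamma\in(0,1/2]$, let $v(\gamma)$ be the integer $v\ge1$ with $2^{-v}\le\gamma<2^{1-v}$. Note that $h4^v\le B\le2^h$ implies $v\le h$.

**First bound.** Put $v=v(\gamma)$ and $x=h4^v$. Consider an audit of an arm of $D(j,\gamma)$ with budget $B\ge x$, and condition on the history at its start. The scale $v$ is admissible. By Lemma A.1(2), the number of successes of type $(j,v)$ is Poisson with some mean $\mu\ge Bw_{j,v}/(2K4^v)$.

Let $\pi$ be the probability that no other type has a success. Then
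$$\mathbb P(\text{survival})=\pi \exp(-\mu),\qquad\mathbb P\big((j,v)\text{ is credited}\big)\ge\pi\big(1-\exp(-\mu)\big)\ge\mu\,\pi \exp(-\mu).$$
Consequently,
$$B\,\mathbb P(\text{survival})\le\frac{2K4^v}{w_{j,v}}\,\mathbb P\big((j,v)\text{ is credited}\big).\tag{9}$$

We sum (9) over all such audits in the stage, of which there are at most $2^h$, and take expectations. Just before its successive credits, the weight of $(j,v)$ equals $1/h,\ 1+1/h,\ 2+1/h,\dots$, and there are fewer than $K$ credits. Therefore
$$\sum_{i\in D(j,\gamma)}\sum_{B\ge x}B\,\mathbb P(E_{i,B})\le2K4^v\Big(h+\sum_{k=1}^K\frac1k\Big)\le6Kh4^v,$$
where we used $h\ge\log_2K\ge1$. By (8), $\sum_{i\in D(j,\gamma)}m_i\le8Kh4^v\le32Kh/\gamma^2$.

**Second bound.** Put $x=8Kh/V_i$, and consider an audit of $i$ with budget $B\ge x$. If $\Delta_{j,i}>0$ and $v(\Delta_{j,i})$ is not admissible, then $\Delta_{j,i}^2<4h/B\le V_i/(2K)$. The opponents with an admissible scale thus contribute at least $V_i/2$ to $V_i$.

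For each of them, (7) and Lemma A.1(2) show that the mean number of successes of type $(j,v(\Delta_{j,i}))$ is at least $B\Delta_{j,i}^2/(8Kh)$. These means add up to at least $B/(2x)$, so $\mathbb P(E_{i,B})\le \exp(-B/(2x))$.

Finally, $B\exp(-B/(2x))\le2\int_{B/2}^B\exp(-y/(2x))\,dy$. Hence (8) gives $m_i\le2x+4x=48Kh/V_i$. ∎

## B Analysis of FTRL with the Tsallis regularizer

Let $g_n$ be the vector added to $\hat L$ in step $n$, and put $Y_n:=\sum_{i\ne k^*}p_{n,i}^{2/3}$. By Hölder's inequality, any set $F$ of arms satisfies $\sum_{i\in F}p_{n,i}^{2/3}\le|F|^{1/3}$. We will use
$$1\le Z_n\le\min\{K^{1/3},1+Y_n\},\qquad\beta_{n+1}\le\sqrt2\,\beta_n,\qquad\frac{Z_n}{2\beta_{n+1}}\le\beta_{n+1}-\beta_n\le\frac{Z_n}{\beta_{n+1}}.\tag{10}$$

**Lemma B.1.** *On every sample path and for every $m\ge1$,*
$$\sum_{n\le m}\frac{Z_nY_n}{\beta_n}\le32\sum_{i\ne k^*}\Big(\sum_{n\le m}p_{n,i}\Big)^{1/2}.$$

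*Proof.* Put $a_i=(\sum_{n\le m}p_{n,i})^{1/2}$. Label the sub-optimal arms $1,\dots,K-1$ so that $a_1\ge a_2\ge\cdots$.

The arms with $i<Y_n^3/8$ contribute at most $Y_n/2$ to $Y_n$. Every other sub-optimal arm satisfies $Z_n\le1+2i^{1/3}\le3i^{1/3}$. Thus
$$\sum_{n\le m}\frac{Z_nY_n}{\beta_{n+1}}\le2\sum_{i=1}^{K-1}\ \sum_{n\le m:\,Z_n\le3i^{1/3}}\frac{Z_n\,p_{n,i}^{2/3}}{\beta_{n+1}}.$$
We split the double sum at the thresholds $b_i:=i^{2/3}a_i$.

**Terms with $\beta_{n+1}\le b_i$.** Group the arms into blocks $2^l\le i<2^{l+1}$. Within a block, $\sum_ip_{n,i}^{2/3}\le2^{l/3}$ and $b_i\le2^{2(l+1)/3}a_{2^l}$. By (10), $\sum_{n:\beta_{n+1}\le b}Z_n/\beta_{n+1}\le2b$ for every $b>0$. The block therefore contributes at most $4\cdot2^la_{2^l}$. Since $(a_i)$ is nonincreasing, all blocks together contribute at most $8\sum_ia_i$.

**Terms with $\beta_{n+1}>b_i$.** By (10), $Z_n/\beta_{n+1}^3\le2(1/\beta_n-1/\beta_{n+1})$, and so $\sum_{n:\beta_{n+1}>b_i}Z_n/\beta_{n+1}^3\le3/b_i$. By Hölder's inequality and $Z_n^2\le9i^{2/3}$, arm $i$ contributes at most
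$$a_i^{4/3}\big(9i^{2/3}\cdot3/b_i\big)^{1/3}=3a_i.$$

Altogether, $\sum_nZ_nY_n/\beta_{n+1}\le22\sum_ia_i$. The claim follows from $\beta_{n+1}\le\sqrt2\beta_n$. ∎

**Lemma B.2.** *For every $m\ge1$,*
$$\mathbb E\sum_{n\le m}\big(\langle g_n,p_n\rangle-g_{n,k^*}\big)\le6K+480\sum_{i\ne k^*}\Big(1+\mathbb E\sum_{n\le m}p_{n,i}\Big)^{1/2}.$$

*Proof.* Let $d(x,p)$ be the Bregman divergence of $x\mapsto-\frac32x^{2/3}$, and define
$$F_n(p):=\Big\langle\sum_{n'<n}g_{n'},p\Big\rangle-\tfrac32\beta_n\Big(\sum_ip_i^{2/3}-1\Big).$$
The minimizer $p_n$ has full support, because the derivative of $-x^{2/3}$ is $-\infty$ at zero. First-order optimality then gives $F_n(p)=F_n(p_n)+\beta_n\sum_id(p_i,p_{n,i})$ on the simplex. It follows that
$$\langle g_n,p_n\rangle=F_{n+1}(p_{n+1})-F_n(p_n)+\mathrm{stab}_n+\mathrm{pen}_n,$$
where
$$\mathrm{stab}_n:=\langle g_n,p_n-p_{n+1}\rangle-\beta_n\sum_id(p_{n+1,i},p_{n,i}),\qquad\mathrm{pen}_n:=\tfrac32(\beta_{n+1}-\beta_n)(Z_{n+1}-1).$$
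Evaluating $F_{m+1}$ at the vertex $k^*$ gives $F_{m+1}(p_{m+1})\le\sum_{n\le m}g_{n,k^*}$. Also $F_1(p_1)\ge-6K^{2/3}$. Hence
$$\sum_{n\le m}\big(\langle g_n,p_n\rangle-g_{n,k^*}\big)\le6K+\sum_{n\le m}(\mathrm{stab}_n+\mathrm{pen}_n).\tag{11}$$

**The penalty term.** We have
$$Z_n(Z_{n+1}-1)\le\max\{Z_n(Z_n-1),\,Z_{n+1}(Z_{n+1}-1)\}\le Z_nY_n+Z_{n+1}Y_{n+1}.$$
By (10), $\mathrm{pen}_n\le\frac32\big(Z_nY_n/\beta_n+Z_{n+1}Y_{n+1}/\beta_{n+1}\big)$.

**The stability term.** Let $p\in(0,1]$, $\beta>0$ and $g\ge-\beta/2$, and put $z=gp^{1/3}/\beta\ge-1/2$. The concave function $x\mapsto g(p-x)-\beta d(x,p)$ is maximized at $x=p(1+z)^{-3}$, so
$$\sup_{x\ge0}\{g(p-x)-\beta d(x,p)\}=\frac{\beta p^{2/3}}2\cdot\frac{z^2(3+2z)}{(1+z)^2}\le\frac{4g^2p^{4/3}}\beta.\tag{12}$$

Let $j$ be the arm drawn from $r_n$. The vector $g_n$ vanishes outside coordinate $j$, and $0\le g_{n,j}\le1/r_{n,j}$. So (12) always gives $\mathrm{stab}_n\le4Z_n^2/\beta_n$. We bound the conditional expectation of $\mathrm{stab}_n$ by cases.

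- The event $j\ne k^*$ has probability $Y_n/Z_n$ and contributes at most $4Z_nY_n/\beta_n$.
- If $p_{n,k^*}\le1/2$, then $Y_n\ge(1-p_{n,k^*})^{2/3}\ge p_{n,k^*}^{2/3}$. The event $j=k^*$ has probability at most $Y_n/Z_n$ and contributes at most $4Z_nY_n/\beta_n$.
- If $p_{n,k^*}>1/2$, then $1/r_{n,k^*}\le2Z_n\le\beta_n/2$. On the event $j=k^*$, subtract $g_{n,k^*}$ from every coordinate of $g_n$, which does not change $\mathrm{stab}_n$. Then (12) gives $\mathrm{stab}_n\le4Y_n/(r_{n,k^*}^2\beta_n)$. This event contributes at most $8Z_nY_n/\beta_n$.

The conditional expectation of $\mathrm{stab}_n$ is thus at most $12Z_nY_n/\beta_n$.

**Conclusion.** The expectation of (11) is at most $6K+15\,\mathbb E\sum_{n\le m+1}Z_nY_n/\beta_n$. Apply Lemma B.1 and Jensen's inequality. ∎

## C Proof of Theorem 4.1 and Corollary 4.2

Let $A_n$ be the active set at the start of step $n$. Let $M_i$ be the expected total number of steps led by $i$.

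**Step 1: from steps to rounds.** A step consists of two rounds and possibly one audit, which is almost surely finite. Within a stage, the budgets of the audits of $i$ add up to at most twice the number of steps led by $i$. Lemma A.2 therefore gives
$$M_i\le N_i\le cM_i.\tag{13}$$

**Step 2: the winner is rarely inactive.** Call step $n$ *bad* if $k^*\notin A_n$. We show that the expected total number of bad steps is at most $c$.

Given the past and the leader $a$, the increment of $S_{i,j}$ lies in $[-1,1]$ and has mean $\mathbb 1\{a=i\}\,2\Delta_{i,j}/K$. By the Azuma–Hoeffding inequality, at the end of stage $e$ and for either sign,
$$\mathbb P\Big(\pm\big(S_{i,j}-2\Delta_{i,j}C_i/K\big)\ge T_e^{3/4}\Big)\le\exp(-\sqrt{T_e}/2).\tag{14}$$
Taking $j=k^*$ shows that some sub-optimal arm is certified in stage $e$ with probability at most $K\exp(-\sqrt{T_e}/2)$. Only in that case can stage $e+1$ begin without $k^*$.

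The budgets of the audits of $k^*$ in stage $e$ add up to at most $2T_e$. By Lemma A.2, $k^*$ is refuted during that stage with probability at most $T_e\exp(-8h_e)\le T_e^{-7}$.

Since $K\le T_e$ and $T_{e+1}=T_e^2$, the expected number of bad steps is at most
$$\sum_{e\ge0}\Big(T_e^{-6}+T_e^3\exp(-\sqrt{T_e}/2)\Big)\le c.$$
The last inequality holds because the $T_e$ are distinct positive integers.

**Step 3: proof of (6).** Let $\tilde p_n$ be $p_n$ conditioned on $A_n$. Given the past, $g_n$ has mean $\ell_n$, where
$$\ell_{n,j}=1\quad(j\notin A_n),\qquad\qquad\ell_{n,j}=\tfrac12+\sum_i\tilde p_{n,i}\Delta_{i,j}\quad(j\in A_n).$$
By skew-symmetry, $\langle\ell_n,p_n\rangle=\frac12+\frac12p_n(A_n^c)$. Therefore
$$\langle\ell_n,p_n\rangle-\ell_{n,k^*}\ge\sum_i\tilde p_{n,i}\Delta_i+\tfrac12p_n(A_n^c)-\mathbb 1\{n\text{ is bad}\},\tag{15}$$
with equality when $n$ is not bad.

Fix $m$. Put $M_i(m)=\mathbb E\sum_{n\le m}\tilde p_{n,i}$ and $O_i=\mathbb E\sum_{n\le m}p_{n,i}\mathbb 1\{i\notin A_n\}$. Then $\mathbb E\sum_{n\le m}p_{n,i}\le M_i(m)+O_i$. By (15), Step 2 and Lemma B.2,
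$$\sum_{i\ne k^*}\Big(\Delta_iM_i(m)+\tfrac12O_i\Big)\le c+6K+480\sum_{i\ne k^*}\Big(1+\sqrt{M_i(m)}+\sqrt{O_i}\Big).$$
The function $480\sqrt x-x/2$ is bounded above. Hence, for a numerical constant $c_1$,
$$\sum_{i\ne k^*}\Delta_iM_i(m)\le c_1\sum_{i\ne k^*}\big(1+\sqrt{M_i(m)}\big).\tag{16}$$
Letting $m\to\infty$ and using (13) proves (6).

Next, apply $c_1\sqrt x\le\Delta_ix/2+c_1^2/(2\Delta_i)$ in (16), rearrange, and then let $m\to\infty$. This gives
$$\sum_{i\ne k^*}\Delta_iM_i\le c\sum_{i\ne k^*}\frac1{\Delta_i},\qquad\text{and in particular}\qquad\sum_{i\ne k^*}M_i\le\frac{cK}{\Delta_*^2}.\tag{17}$$

**Step 4: late stages are usually led by the winner alone.** Let $G_e$ be the event that stage $e$ begins with $A=\{k^*\}$. Let $e_0$ be the first stage with $T_{e_0}\ge(2K/\Delta_*)^4$. Since $T_0<2K$, we have $e_0\ge1$ and $T_{e_0}<(2K/\Delta_*)^8$. Thus $\sum_{e\le e_0}h_e\le2h_{e_0}\le cL$.

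Let $e\ge e_0$. By (17) and Markov's inequality, $k^*$ leads fewer than $T_e/2$ steps of stage $e$ with probability at most $cK/(\Delta_*^2T_e)\le c/\sqrt{T_e}$. If it leads at least $T_e/2$ steps, then $2\Delta_jC_{k^*}/K\ge2T_e^{3/4}$ for every $j\ne k^*$.

Apply (14) to the scores $S_{k^*,j}$ and $S_{i,k^*}$. The probability that $k^*$ is not the unique certified arm is then at most
$$c/\sqrt{T_e}+2K\exp(-\sqrt{T_e}/2)\le c\,2^{-h_e/2}.$$
This bounds $\mathbb P(G_{e+1}^c)$, and so
$$\sum_{e\ge0}h_e\,\mathbb P(G_e^c)\le cL+c\sum_{e\ge e_0}h_e2^{-h_e/2}\le cL.\tag{18}$$

**Step 5: conclusion.** On $G_e$, no sub-optimal arm leads in stage $e$. In any stage, a step that is led by a sub-optimal arm and begins with $|A|=1$ is bad. By Lemma A.3, Step 2 and (18),
$$\gamma^2\sum_{i\in D(j,\gamma)}M_i\le c\gamma^2+32K\sum_eh_e\mathbb P(G_e^c)\le cKL.$$
In the same way, since $V_i\le K/4$,
$$V_iM_i\le cV_i+48K\sum_eh_e\mathbb P(G_e^c)\le cKL.$$
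With (13), this proves (4) and (5). These inequalities say that $(N_i/(cKL))_{i\ne k^*}\in\mathcal P(\boldsymbol\Delta)$, so $\sum_{i\ne k^*}\Delta_iN_i\le cKL\,H(\boldsymbol\Delta)$.

The other term of the minimum follows from (13) and (17). Finally, the loss in round $t$ is at most $\Delta_{I_t}$, so $R_T^{(w)}\le\sum_{i\ne k^*}\Delta_iN_i$. ∎

**Proof of Corollary 4.2.** Let $U'$ be the set of sub-optimal arms outside $U$. Summing (4) over the $s$ given arms yields $\sum_{i\in U'}N_i\le csKL/\gamma^2$. This proves the claim for empty $U$.

In general, the Cauchy–Schwarz inequality gives $\sum_{i\in U'}\sqrt{N_i}\le cK\sqrt{sL}/\gamma$. Insert this into (6). For $i\in U$, use $c\sqrt{N_i}\le\Delta_iN_i/2+c^2/(2\Delta_i)$ and rearrange, which is allowed because $N_i<\infty$ by (5). The remaining term $cK$ is at most $cK\sqrt{sL}/\gamma$. ∎

## D Proof of Theorems 5.1 and 5.2

Write $\varepsilon=\Delta_{\rm cw}$. For $|x|\le1/4$, the Bernoulli relative entropy satisfies
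$$\mathrm{kl}(1/2,1/2+x)=-\tfrac12\log(1-4x^2)\le4x^2.\tag{19}$$

### D.1 Planting a winner

As in the lower bound of [15], we turn a randomly chosen arm into the winner. In our construction, each of its competitors also has a hidden profile of defeats.

Split the arms into three anchors, $s$ *opponents* and $n=K-s-3\ge16$ *candidates*. Given profiles $\mathbf b=(b^1,\dots,b^n)$, define a skew-symmetric matrix $M(\mathbf b)$ as follows:

- the anchors beat one another in a cycle with gap $1/4$;
- the first anchor beats each opponent by $1/4$;
- opponent $l$ beats candidate $i$ by $b^i_l$;
- all other gaps are zero.

Let $M^k(\mathbf b)$ be obtained by overwriting the row and column of candidate $k$ so that it beats every other arm by $\varepsilon$.

Consider $s$ coins with means $1/2+b_l$. We call a distribution $\nu$ on profiles *$m$-hidden* if the following holds. For every randomized procedure that makes at most $m$ adaptive tosses, the laws of its transcript under $b=0$ and under $b\sim\nu$ are within total variation distance $1/4$.

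**Lemma D.1.** *Let $m\ge0$ be an integer with $m\varepsilon^2\le1/32$, and let $\nu$ be $m$-hidden. Draw $b^1,\dots,b^n$ independently from $\nu$, and draw $k$ uniformly among the candidates. Run any algorithm on $M^k(\mathbf b)$ for $t_0:=\lfloor n(m+1)/8\rfloor$ rounds. With probability at least $1/4$, its total weak loss is at least $\varepsilon n(m+1)/16$.*

*Proof.* Let $E_k$ be the event that candidate $k$ takes part in more than $m$ of these rounds. On any path, at most $2t_0/(m+1)\le n/4$ of the events $E_k$ occur. Under $M(\mathbf b)$, the average of $\mathbb P(E_k)$ over $k$ is therefore at most $1/4$.

The event $E_k$ can be decided by running the algorithm until round $t_0$, or until it requests an $(m+1)$-th duel involving $k$. This uses at most $m$ outcomes of duels involving $k$.

First replace $b^k$ by $0$, so that $k$ is tied with every arm. The stopped run can be simulated with at most $m$ tosses of the coins of profile $b^k$, by drawing all other profiles and outcomes internally. Since $\nu$ is $m$-hidden, $\mathbb P(E_k)$ changes by at most $1/4$.

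Next raise all gaps of $k$ from $0$ to $\varepsilon$. By the chain rule and (19), the relative entropy between the two stopped runs is at most $4m\varepsilon^2\le1/8$. By Pinsker's inequality, $\mathbb P(E_k)$ again changes by at most $1/4$.

Under $M^k(\mathbf b)$, the event $E_k$ thus fails with probability at least $1/4$ on average over $k$. When it fails, the loss is at least
$$\varepsilon(t_0-m)\ge\varepsilon(m+1)(n/8-1)\ge\varepsilon n(m+1)/16.\qquad∎$$

### D.2 Proof of Theorem 5.1

**Lower bound.** By linear programming duality,
$$\tau=\max\Big\{\sum_{b\in\mathcal B}u_b\ :\ u\ge0,\ \ \sum_{b\in\mathcal B}u_bb_l^2\le1\ \text{ for all }l\Big\}.$$
Normalizing an optimal $u$ gives a distribution $\nu$ on $\mathcal B$ with $\mathbb E_\nu[b_l^2]\le1/\tau$ for every $l$.

Put $m=\lfloor\min\{\tau,\varepsilon^{-2}\}/32\rfloor$. Consider a procedure with at most $m$ tosses, and let $x_l$ be its expected number of tosses of coin $l$ under $b=0$. By the chain rule and (19),
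$$\mathbb E_{b\sim\nu}\,\mathrm{KL}(\mathbb P_0,\mathbb P_b)\le4\sum_lx_l\,\mathbb E_\nu[b_l^2]\le4m/\tau\le1/8.$$
By convexity of relative entropy and Pinsker's inequality, $\nu$ is $m$-hidden.

Every matrix $M^k(\mathbf b)$ with profiles in $\mathcal B$ belongs to $\mathbb D(\varepsilon,\mathcal B)$. Also $n\ge K/2\ge16$ and $t_0\le T$. By Lemma D.1, one of these matrices has
$$R_T^{(w)}\ge\varepsilon n(m+1)/64\ge cK\min\{\varepsilon\tau,1/\varepsilon\}.$$

**Upper bound.** Take $\boldsymbol\Delta\in\mathbb D(\varepsilon,\mathcal B)$ and $u\in\mathcal P(\boldsymbol\Delta)$. We claim that, for every $j$,
$$\sum_{i\ne k^*}u_i(\Delta_{j,i})_+^2\le1+4\log_2(1/\varepsilon).\tag{20}$$
Gaps below $\varepsilon$ contribute at most $\varepsilon^2\sum_iu_i\le1$, by the constraint for $D(k^*,\varepsilon)$. Gaps in a range $[2^q\varepsilon,2^{q+1}\varepsilon)$ with $q\ge0$ contribute at most $4$, by the constraint for $D(j,2^q\varepsilon)$. At most $\log_2(1/\varepsilon)$ of these ranges meet $(0,1/2]$. This proves (20).

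The arms that an anchor beats by at least $1/4$ have total $u$-mass at most $3\cdot16=48$. Let $x$ attain $\tau(\mathcal B)$. Every other sub-optimal arm satisfies $\sum_lx_l(\Delta_{j_l,i})_+^2\ge1$. By (20),
$$\sum_{i\ne k^*}u_i\le48+\tau\big(1+4\log_2(1/\varepsilon)\big),$$
so $H(\boldsymbol\Delta)\le cL\varepsilon\tau$.

If all nonzero entries of the profiles equal $\gamma$, those other arms satisfy $\gamma^2\sum_lx_l\mathbb 1\{i\in D(j_l,\gamma)\}\ge1$. Then $\sum_iu_i\le48+\tau$, and so $H(\boldsymbol\Delta)\le4\varepsilon\tau$. In both cases, Theorem 4.1 gives the stated bound. ∎

### D.3 Proof of Theorem 5.2

Put $n=16$, $s=K-19$, $\varepsilon=1/K$ and $\bar v=\lfloor(\log_2K)/4\rfloor$. For $1\le v\le\bar v$, let
$$\rho_v=4^{-v},\qquad\gamma_v=2^v/\sqrt K\le1/4,\qquad\text{so that}\qquad\rho_v\gamma_v^2=1/K.$$
Under $\nu_v$, the coordinates of $b$ are independent, equal to $\gamma_v$ with probability $\rho_v$ and to $0$ otherwise. Let $\nu$ be the uniform mixture of the $\nu_v$. This is a finite version of the biased-coin model with unknown parameters studied in [9].

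**Lemma D.2.** *The distribution $\nu$ is $m$-hidden for $m=\lfloor K\bar v/1600\rfloor$.*

*Proof.* Fix a procedure with at most $m$ tosses. All expectations below are taken under $b=0$, and outcomes are encoded as $\xi=\pm1$.

Let $x_l$ be the expected number of tosses of coin $l$. Let $W_l$ be the largest absolute value reached by the running sum of its outcomes. This running sum is a martingale, so Doob's inequality gives $\mathbb EW_l^2\le4x_l$.

Fix $v$, and write $\rho=\rho_v$ and $\gamma=\gamma_v$. Let $\Lambda_{l,t}$ be the product of the factors $1+2\gamma\xi$ over the tosses of coin $l$ up to time $t$. It is a martingale with mean one. Let $\mathbb Q_v$ be the law of the transcript under $\nu_v$. Its likelihood ratio with respect to $\mathbb P_0$ is $\prod_l\big(1+\rho(\Lambda_{l,m}-1)\big)$. With $f(y):=y-\log(1+y)$, we get
$$\mathrm{KL}(\mathbb P_0,\mathbb Q_v)=\sum_l\mathbb E\,f\big(\rho(\Lambda_{l,m}-1)\big).$$
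For $y\ge-1/4$, we have $f(y)\le\min\{y^2,|y|\}$.

Fix $l$, and let $\sigma$ be the first time at which $\Lambda_{l,t}\ge2$. By orthogonality of martingale increments, the event $\{\sigma>m\}$ contributes at most
$$\rho^2\,\mathbb E(\Lambda_{l,\sigma\wedge m}-1)^2\le16\rho^2\gamma^2x_l=16\rho x_l/K.$$
On $\{\sigma\le m\}$ we have $\Lambda_{l,\sigma}\le3$. By optional stopping, this event contributes at most
$$\rho\,\mathbb E\big[(\Lambda_{l,m}+1)\mathbb 1\{\sigma\le m\}\big]\le4\rho\,\mathbb P(\sigma\le m).$$
Since $1+y\le\exp(y)$, the event $\{\sigma\le m\}$ forces $W_l\ge\log(2)/(2\gamma)\ge1/(3\gamma)$. Equivalently, $\rho\le9W_l^2/K$.

We now sum over $v$. For every $y\ge0$, we have $\sum_v\rho_v\mathbb 1\{\rho_v\le y\}\le4y/3$, and also $\sum_v\rho_v\le1/3$. Hence
$$\sum_{v=1}^{\bar v}\mathrm{KL}(\mathbb P_0,\mathbb Q_v)\le\sum_l\Big(\frac{16x_l}{3K}+\frac{48\,\mathbb EW_l^2}K\Big)\le\frac{200m}K.$$
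By convexity, the relative entropy from $\mathbb P_0$ to the law under $\nu$ is at most $200m/(K\bar v)\le1/8$. Pinsker's inequality concludes the proof. ∎

We have $m\varepsilon^2\le1/32$ and $t_0=2(m+1)\le K^2\le T$. By Lemma D.1, with probability at least $1/4$ the total weak loss is at least $(m+1)/K\ge\bar v/1600$.

Under $\nu_v$, the number of nonzero coordinates of a profile is binomial with mean $s\rho_v\ge\sqrt K/2$. By Chebyshev's inequality, it is at least half its mean with probability at least $1-8/\sqrt K$. In that case $\|b\|_2^2\ge s/(2K)\ge1/4$. All sixteen profiles have this property with probability at least $1-128/\sqrt K\ge7/8$.

The two events occur together with probability at least $1/8$. There is therefore a fixed matrix $\boldsymbol\Delta=M^k(\mathbf b)$, all of whose profiles satisfy $\|b^i\|_2^2\ge1/4$, for which
$$R_T^{(w)}\ge\bar v/12800\ge c\log K.$$

For this matrix, let $u\in\mathcal P(\boldsymbol\Delta)$. The anchors and opponents have total $u$-mass at most $48$. Each of the fifteen sub-optimal candidates has $u_i\le1/V_i\le4$. Thus $H(\boldsymbol\Delta)\le108/K$. Since $L=2\log K$, we obtain $KL\,H(\boldsymbol\Delta)\le216\log K$, which proves the theorem. ∎
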